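# EXCEPTIONAL FAMILIES OF ELEMENTS AND THE SOLVABILITY OF VARIATIONAL INEQUALITIES BEYOND STRICT SET CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isac and Cojocaru proved that a variational inequality defined by a $k$-set field, $k<1$, on an unbounded closed convex set $\Omega$ in a Hilbert space has a solution or an exceptional family of elements. We examine how far the restriction $k<1$ can be relaxed. For each $k\ge1$, the alternative holds for all $k$-set fields if and only if $\Omega$ is locally compact. The absence of exceptional elements of norm at least $r$ bounds the infimum of the natural residual by $(k-1)r$. This constant is exact on every $\Omega$ which is not locally compact, provided $kr>\operatorname{dist}(0,\Omega)$. If $\Omega$ contains a sequence tending to infinity whose directions tend weakly to zero, the alternative fails for every $k>1$ even for gradients of quadratic functions. In the opposite direction, every closed convex cone which is not locally compact contains another such cone on which the alternative holds for every weakly sequentially continuous gradient of a continuous polynomial. This includes all symmetric linear complementarity problems on that subcone, whatever the value of $k$.

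*Mathematics Subject Classification.* 47J20, 47H08, 90C33.

*Key words and phrases.* Variational inequalities, $k$-set fields, exceptional family of elements, locally compact cones.

## 1. Introduction

Many existence theorems for variational inequalities on unbounded sets come from an alternative: the problem has a solution, or the mapping has an *exceptional family of elements* (EFE). The method originates in complementarity theory ([17], [8]). In infinite dimensional Hilbert spaces, Isac and Zhao [11] proved the alternative for completely continuous fields, and Isac and Cojocaru [9, Theorem 4.2] proved it for $k$-set fields with $k<1$. Other classes of mappings were added later (see [1], [10]).

Some hypothesis is needed, because noncompact closed convex sets admit mappings without fixed points ([12]–[14]). The displacement of such mappings is studied in [6] and [18]. Even an affine variational inequality on a ball may be unsolvable [5]. Ernst and Théra [4] showed that the linear operators giving solvable problems on all bounded closed convex sets are exactly those which are pseudomonotone in the sense of Brezis. Accordingly, existence theorems for linear complementarity problems and quadratic programs in Hilbert spaces usually assume at least weak lower semicontinuity of the quadratic form (see [3], [7]).

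In this paper we fix the unbounded set and ask what remains of the alternative when $k\ge1$. For general $k$-set fields we give the exact answer (Theorem 3.2). On locally compact sets the alternative survives. On all other sets it fails already for $k=1$, and it is replaced by a residual estimate whose best constant, for large radii, does not depend on the set. We then show that on a large class of sets, including the usual positive cones, it fails for every $k>1$ even for symmetric affine fields (Theorem 4.2).

These results suggest that local compactness might be necessary for symmetric affine fields too. The main result (Theorem 5.4) shows that it is not. Inside any closed convex cone which is not locally compact, we construct another such cone on which the alternative holds for all symmetric affine fields, and more generally for all weakly sequentially continuous gradients of continuous polynomials. No set contraction, monotonicity or weak lower semicontinuity is assumed. The missing compactness is supplied by corners in the boundary of the cone, and Proposition 5.6 shows that the conclusion fails when the added corners are removed.

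## 2. Preliminaries

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space, $B_r=\{x\mid\|x\|\le r\}$, and $\Omega\subset H$ an unbounded closed convex set. We write $\rightharpoonup$ for weak convergence, $P_\Omega$ for the projection onto $\Omega$, and
$$N_\Omega(z)=\{\eta\in H\mid\langle\eta,y-z\rangle\le0\text{ for all }y\in\Omega\},\qquad z\in\Omega .$$
For $f\colon H\to H$, the problem $\mathrm{VI}(\Omega,f)$ asks for $z\in\Omega$ with $-f(z)\in N_\Omega(z)$. We always put $T(x)=x-f(x)$. The solutions are the zeros of the *natural residual*
$$\Phi(x)=x-P_\Omega(T(x)).$$

The Kuratowski measure $\alpha(A)$ is the infimum of the numbers $d$ such that $A$ has a finite cover by sets of diameter at most $d$. A continuous mapping $T$ is a *$k$-set contraction* if $\alpha(T(A))\le k\alpha(A)$ for every bounded $A$. We then call $f$ a *$k$-set field*, allowing any $k\ge0$. Every $k$-Lipschitz mapping is a $k$-set contraction. By Darbo's theorem [2], a $k$-set contraction of $B_r$ into itself has a fixed point if $k<1$.

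We call $f$ a *symmetric affine field* if $f(x)=Ax+q$ with $A$ bounded and self-adjoint.

**Definition 2.1** ([11], [9]). A point $x\in H$ is an *exceptional element* for $f$ with respect to $\Omega$ if there is $\mu>1$ such that $\mu x\in\Omega$ and $T(x)-\mu x\in N_\Omega(\mu x)$, that is, $\mu x=P_\Omega(T(x))$. An EFE is a family $\{x_r\}_{r>0}$ of exceptional elements with $\|x_r\|\to\infty$ as $r\to\infty$.

We say that *the alternative holds* for $f$ on $\Omega$ if $\mathrm{VI}(\Omega,f)$ has a solution or $f$ has an EFE.

If $K$ is a closed convex cone, then $\eta\in N_K(z)$ means that $\langle\eta,y\rangle\le0=\langle\eta,z\rangle$ for all $y\in K$. Hence the exceptional elements are the points $z\in K$ such that
$$-f(z)-\lambda z\in N_K(z)\tag{2.1}$$
for some $\lambda>0$. They satisfy $\langle f(z),z\rangle=-\lambda\|z\|^2$. The value $\lambda=0$ in (2.1) gives the solutions.

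A homothety centred at a point of $\Omega$ maps any bounded subset of $\Omega$ into a prescribed relative neighbourhood of that point. Thus $\Omega$ is locally compact if and only if its bounded subsets are relatively compact.

**Lemma 2.2.** *If $\Omega$ is not locally compact and $R>\operatorname{dist}(0,\Omega)$, then there are $a\in\Omega\cap B_R$, $d>0$ and $u_n\rightharpoonup0$ such that $\|u_n\|=d$ and $a+u_n\in\Omega\cap B_R$.*

*Proof.* By the preceding observation, $\Omega\cap B_R$ is not compact. So it contains a sequence $z_n\rightharpoonup a$ with $\|z_n-a\|\ge d>0$. Put $u_n=d(z_n-a)/\|z_n-a\|$. $\square$

Finally, let $a\in H$ and let $u_n\rightharpoonup0$ be unit vectors. After passing to a subsequence, the Gram–Schmidt process gives an orthonormal sequence $(e_n)_{n\ge1}$ with
$$\|u_n-e_n\|\le4^{-n},\qquad e_n\perp a,u_1,\dots,u_{n-1}.\tag{2.2}$$

## 3. $k$-set fields with $k\ge1$

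The following lemma refines Klee's method of pushing points along a ray [13]. For $\Omega=H=\ell_2$ it follows from Kakutani's shift construction [12]. On an arbitrary set we must control both the norm and the Kuratowski measure exactly.

**Lemma 3.1.** *If $\Omega$ is not locally compact and $R>\operatorname{dist}(0,\Omega)$, then there is a $1$-set contraction $F\colon H\to\Omega$ without fixed points such that $\|F(x)\|=\max\{R,\|x\|\}$ for all $x$.*

*Proof.* Apply Lemma 2.2 with a radius $R'<R$. Passing to a subsequence, suppose that $|\langle u_m,u_n\rangle|\le d^2/(2n)$ for $1\le m<n$. The polygonal path $u(t)$, $t\ge1$, with $u(n)=u_n$ satisfies $\|u(t)\|\ge\delta:=d/2$. Put $e(t)=\delta u(t)/\|u(t)\|$. Then $a+e(t)\in\Omega\cap B_{R'}$, $e(t)\rightharpoonup0$ as $t\to\infty$, and for every positive integer $N$,
$$\langle e(t),e(t')\rangle\ge-d^2/(2N)\qquad(t,t'\ge N).\tag{3.1}$$

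There is a continuous $\gamma\colon[R,\infty)\to\Omega$ with $\|\gamma(s)\|>s$. Indeed, take a sequence in $\Omega$ tending to infinity whose directions converge weakly. It has a subsequence $(y_n)_{n\ge0}$ with $\|y_n\|>2(R+n+1)$ and $\langle y_n,y_{n+1}\rangle\ge-\frac12\|y_n\|\|y_{n+1}\|$. The segment $[y_n,y_{n+1}]$ lies outside $B_{R+n+1}$, and we parametrize it by $[R+n,R+n+1]$.

For $s\ge R$ and $t\ge1$ let
$$\Gamma(s,t)=\gamma(s)+\theta(s,t)\big(a+e(t)-\gamma(s)\big)\in\Omega,$$
where $\theta(s,t)$ is the unique number in $(0,1)$ for which $\|\Gamma(s,t)\|=s$. The function $\theta$ is continuous. If $s_n\to s$ and $t_n\to\infty$, then $\theta(s_n,t_n)$ tends to the unique root $\theta(s)\in(0,1)$ of
$$\|\gamma(s)+\theta(a-\gamma(s))\|^2+\theta^2\delta^2-s^2,$$
a quadratic which is positive at $0$ and negative at $1$. If moreover $x_n-\Gamma(s_n,t_n)\to0$, then $x_n-\theta(s)e(t_n)$ converges, and therefore
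$$\lim_n\lim_m\|x_n-x_m\|=\sqrt2\,\delta\,\theta(s)>0.\tag{3.2}$$

Define
$$\tau(x)=\max\Big\{1,\ \sup_{s\ge R,\ t\ge1}\big(2t-t^2\|x-\Gamma(s,t)\|\big)\Big\}.$$
Only pairs with $\|x-\Gamma(s,t)\|<2/t$ contribute. By (3.2), no sequence $\Gamma(s_n,t_n)$ with $t_n\to\infty$ converges. Hence, near any given point, only bounded values of $t$ contribute, and $\tau$ is finite and locally Lipschitz.

Put $s(x)=\max\{R,\|x\|\}$ and $F(x)=\Gamma(s(x),\tau(x))$. This mapping is continuous and has the required norm. It has no fixed point, since $\tau(\Gamma(s,t))\ge2t>t$.

Let $A$ be bounded and $A_N=\{x\in A\mid\tau(x)\ge N\}$. The set $F(A\setminus A_N)$ is relatively compact, so we may suppose that no $A_N$ is empty. The numbers $\beta_N=\sup_{x\in A_N}\theta(s(x),\tau(x))$ decrease to a limit $\beta$. The set $F(A_N)$ lies in the sum of a compact set and
$$\{\theta e(t)\mid0\le\theta\le\beta_N,\ t\ge N\}.$$
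By (3.1), the squared diameter of the latter set is at most $2\delta^2\beta_N^2+d^2/N$. Thus $\alpha(F(A))\le\sqrt2\,\delta\beta$.

Choose $x_n\in A$ with $\tau(x_n)\to\infty$, $\theta(s(x_n),\tau(x_n))\to\beta$ and $s(x_n)\to s$. Then $\beta=\theta(s)$. By the definition of $\tau$, there are $s_n\ge R$ and $t_n\to\infty$ with $x_n-\Gamma(s_n,t_n)\to0$. Comparing norms gives $s_n\to s$. By (3.2), every set containing $x_n$ for infinitely many $n$ has diameter at least $\sqrt2\,\delta\beta$. Therefore $\alpha(A)\ge\alpha(F(A))$. $\square$

Part (a) of the next theorem is the usual scaling argument for minimal displacement (compare [6], [18]). Part (b) shows that it is exact.

**Theorem 3.2.** *Let $\Omega\subset H$ be unbounded, closed and convex, $k\ge1$ and $r>0$.*

(a) *If a $k$-set field $f$ has no exceptional element of norm $r$, then*
$$\inf_{x\in B_r}\|\Phi(x)\|\le(k-1)r.$$
*If in addition $\Omega$ is locally compact, then $\mathrm{VI}(\Omega,f)$ has a solution.*

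(b) *If $\Omega$ is not locally compact and $kr>\operatorname{dist}(0,\Omega)$, then there is a $k$-set field without exceptional elements of norm at least $r$ such that*
$$\|\Phi(x)\|>(k-1)\max\{r,\|x\|\}\qquad\text{for all }x\in H.$$

*In particular, the alternative holds on $\Omega$ for all $k$-set fields if and only if $\Omega$ is locally compact.*

*Proof.* (a) Let $G=P_\Omega\circ T$ and $k'>k$. By Darbo's theorem there is $x$ with $x=P_{B_r}(G(x)/k')$. If $\|G(x)\|>k'r$, then $x$ is an exceptional element of norm $r$. So $G(x)=k'x$ and $\|\Phi(x)\|\le(k'-1)r$. Let $k'\downarrow k$. If $\Omega$ is locally compact, then $G$ is a $0$-set contraction and we can take $k'=1$.

(b) Take $F$ from Lemma 3.1 with $R=kr$ and put $T(x)=F(kx)$. This is a $k$-set contraction with values in $\Omega$, and
$$\|T(x)\|=k\max\{r,\|x\|\},\qquad T(x)\ne kx.$$
An exceptional element with $\|x\|\ge r$ would have $\mu=k$, which is impossible. Moreover,
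$$\|\Phi(x)\|\ge\|T(x)\|-\|x\|\ge(k-1)\max\{r,\|x\|\},$$
and equality throughout would force $\|x\|\ge r$ and $T(x)=kx$. $\square$

## 4. Symmetric affine fields without solution and without exceptional family of elements

The fields of Theorem 3.2(b) are highly nonlinear. We now show that on many sets gradients of quadratic functions suffice. The terminology below is adapted from that used for cones in [7].

**Definition 4.1.** We say that $\Omega$ is *thin* if it contains no sequence $(y_n)$ with $\|y_n\|\to\infty$ and $y_n/\|y_n\|\rightharpoonup0$.

Infinite dimensional closed subspaces are not thin. Neither are the positive cones of $\ell_2$, $L^2(0,1)$ and $H^1_0(0,1)$, their translates, or the set $\{x\in\ell_2\mid\sup_j|x_j|\le1\}$.

**Theorem 4.2.** *Suppose that $\Omega$ is not thin, and let $k>1$.*

(a) *There is a symmetric affine field $f$, with $T$ $k$-Lipschitz, which has neither a solution nor an EFE on $\Omega$.*

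(b) *If $\Omega$ is a cone and $r,\varepsilon>0$, then $f$ can be chosen without exceptional elements of norm at least $r$ and with $\|\Phi(x)\|\ge(k-1)r-\varepsilon$ for all $x\in H$.*

*Proof.* (a) Fix $a\in\Omega$. Choose $y_n\in\Omega$ such that $R_n=\|y_n-a\|\ge4^n$ and the vectors $u_n=(y_n-a)/R_n$ satisfy (2.2). For $0<\eta\le1$ put
$$z_*=a+\eta\sum_{n\ge1}\frac{u_n}{n}.$$
The series converges by (2.2). Since $\sum\eta/(nR_n)\le1$, we have $z_*\in\Omega$. Also, $\langle z_*,e_n\rangle=\eta/n+O(4^{-n})$.

We use eigenvalues placed on finer and finer dyadic grids, a device familiar from the theory of rank one perturbations (see [16]). Put
$$d_n=1+(k-1)(2^{-i}n-1)\in[1,k)\qquad\text{for }2^i\le n<2^{i+1},\ i\ge0.$$
Let $De_n=d_ne_n$, and let $D$ be the identity on the orthogonal complement of the $e_n$. The operator $E=I-D/k$ satisfies $\langle Ex,x\rangle>0$ for $x\ne0$. Define
$$T(x)=Dx+Ez_*.$$
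Let $x$ be a solution or an exceptional element. Then, for some $\mu\ge1$, we have $z=\mu x\in\Omega$ and
$$v:=(D/\mu-I)z+Ez_*\in N_\Omega(z).$$

Suppose that $\mu<k$. From $\langle v,y_n-z\rangle\le0$ we obtain $\langle v,u_n\rangle\le\langle v,z-a\rangle/R_n$. Hence $\limsup n\langle v,e_n\rangle\le0$. On the other hand, there are infinitely many $n$ with $|d_n-\mu|\le2(k-1)/n$. Since $\langle z,e_n\rangle\to0$, along these indices
$$n\langle v,e_n\rangle=n\Big(\frac{d_n}\mu-1\Big)\langle z,e_n\rangle+\Big(1-\frac{d_n}k\Big)n\langle z_*,e_n\rangle\longrightarrow\eta\Big(1-\frac\mu k\Big)>0.$$
This is a contradiction. Thus $\mu\ge k$, and in particular there is no solution.

Put $\sigma=k/\mu\in(0,1]$. Then
$$-v=\sigma E(z-z_*)+(1-\sigma)(z-Ez_*),\qquad\langle-v,z-z_*\rangle\le0.$$
If $\sigma=1$, this gives $z=z_*$. If $\sigma<1$, it gives $\langle z-Ez_*,z-z_*\rangle\le0$, and so $\|z-z_*\|\le\|z_*-Ez_*\|$. Hence the exceptional elements form a bounded set.

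(b) We can also write $-v=E(\sigma z-z_*)+(1-\sigma)z$. Since $z_*/\sigma\in\Omega$, we have $\langle-v,\sigma z-z_*\rangle\le0$. As above, this yields $\sigma\|z\|\le\|z_*\|$. So every exceptional element has norm at most $\|z_*\|/k$.

Take $\|a\|=kr'$ with $0<r'<r$. Since $a$ belongs to the cone and $Da=a$, for every $x\in H$ we have
$$\langle-\Phi(x),a\rangle\ge\langle T(x)-x,a\rangle=(1-1/k)\langle z_*,a\rangle.$$
As $\eta\to0$ we have $z_*\to a$. It suffices to choose $r'$ close to $r$ and then $\eta$ small. $\square$

**Remark 4.3.** The Lipschitz constant cannot be lowered to $1$. If $T$ is nonexpansive and $f$ has no EFE, Theorem 3.2(a) gives a bounded sequence with $\Phi(x_n)\to0$. By the demiclosedness principle, its weak cluster points are solutions.

## 5. Cones on which the alternative holds without local compactness

Let $b_0,b_1,b_2,\dots$ be a *Riesz sequence* in $H$. This means that $(t,y)\mapsto tb_0+\sum_{j\ge1}y_jb_j$ is an isomorphism of $\mathbb R\oplus\ell_2$ onto a closed subspace. Put
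$$u(x)=b_0+\sum_{j\ge1}x_jb_j,\qquad C_0=\Big\{x\in\ell_2\ \Big|\ x_j\ge0,\ \sum_jx_j\le1\Big\}.$$
There are constants such that $0<m_1\le\|u(x)\|\le m_2$ on $C_0$.

Let $q_1,q_2,\dots$ enumerate the positive rationals, and let $0<\varepsilon<1$. For $s\ge0$ and for nonnegative sequences $x$, define
$$M(s)=s+\varepsilon\sum_{i\ge1}2^{-i}\max\{s-q_i,0\},\qquad g(x)=\sum_{j\ge1}M(x_j).$$
The function $M$ is convex and Lipschitz. With $\partial M$ denoting its subdifferential relative to $[0,\infty)$, we have:

(I) $s\le M(s)\le(1+\varepsilon)s$, and $\partial M(s)\subset[1,2]$ for $s>0$.

(II) If $s<s'$, $w\in\partial M(s)$ and $w'\in\partial M(s')$, then $w\le w'$.

(III) If $q>0$ is rational, then $\partial M(q)$ is an interval of positive length.

(IV) If $\xi>0$ is irrational, then $M$ is differentiable at $\xi$. Consequently $s_n\to\xi$ and $w_n\in\partial M(s_n)$ imply $w_n\to M'(\xi)$.

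There are only countably many finite sums of values $M(q_i)$, repetitions being allowed. Fix $c\in(1-\varepsilon,1)$ which is not such a sum.

**Definition 5.1.** We put $C_\varepsilon=\{x\in C_0\mid g(x)\le c\}$ and
$$K_\varepsilon=\{tu(x)\mid t\ge0,\ x\in C_\varepsilon\},\qquad K_0=\{tu(x)\mid t\ge0,\ x\in C_0\}.$$

The sets $C_0$ and $C_\varepsilon$ are convex, bounded and, by Fatou's lemma, closed. Moreover,
$$\frac{1-\varepsilon}{1+\varepsilon}\,C_0\subset C_\varepsilon\subset C_0.$$
Hence $K_0$ and $K_\varepsilon$ are closed convex cones which are not locally compact. They are thin, because the coefficient of $b_0$ in any of their points $z$ is at least $\|z\|/m_2$.

In finite dimensions, a bounded sequence whose steps tend to zero has a connected cluster set, and this is a classical way to prove convergence of descent methods [15]. The next lemma plays the same role without compactness. A *sequence of windows* is a sequence of nonempty finite intervals of integers $J_i$ with $\min J_i\to\infty$. We write
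$$\operatorname{osc}_Jx=\max_{m,n\in J}\|x^m-x^n\|,$$
and similarly for other sequences.

**Lemma 5.2.** *Let $(x^n)$ and $(w^n)$ be bounded sequences in $\ell_2$ with $x^n_j\ge0$, $w^n_j\in\partial M(x^n_j)$ and $\|x^{n+1}-x^n\|\to0$. Suppose that, for every sequence of windows,*
$$\operatorname{osc}_{J_i}x\to0\quad\text{implies}\quad\operatorname{osc}_{J_i}w\to0.\tag{5.1}$$
*Then $(x^n)$ converges in norm.*

*Proof.* Fix a positive integer $N\ge\sup_n\|w^n\|^2$. By (I), each $x^n$ has at most $N$ nonzero coordinates. Applying (5.1) to $J_i=\{i,i+1\}$, we get $\|w^{n+1}-w^n\|\to0$.

Call a sequence of windows *moving* if $\inf_i\operatorname{osc}_{J_i}x>0$. Call an index $j$ *frozen* on $J$ if $x^n_j$ is constant and positive for $n\in J$. Suppose that $(x^n)$ is not Cauchy, so that a moving sequence exists. Let $\ell$ be the largest integer for which some moving sequence $(J_i)$ has at least $\ell$ frozen indices on each window. Then $0\le\ell\le N$. Fix such a sequence, with $\operatorname{osc}_{J_i}x\ge\delta>0$.

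There are $n_i',n_i''\in J_i$ and an index $j_i$ such that
$$x^{n_i''}_{j_i}-x^{n_i'}_{j_i}\ge\delta/\sqrt{2N}.$$
In particular, $j_i$ is not frozen on $J_i$. Passing to a subsequence, we find one rational $q>0$ with $x^{n_i'}_{j_i}<q<x^{n_i''}_{j_i}$ for all $i$. By (III), $\partial M(q)=[w_-,w_+]$ with $h=w_+-w_->0$. By (II),
$$w^{n_i'}_{j_i}\le w_-,\qquad w^{n_i''}_{j_i}\ge w_+ .$$

For large $i$, the steps of $w$ on $J_i$ are smaller than $h/4$. So there is an interval $J_i'\subset J_i$ on which $w_-<w^n_{j_i}<w_+$ and on which $w^n_{j_i}$ varies by at least $h/2$. By (II), $x^n_{j_i}=q$ throughout $J_i'$. Thus $J_i'$ has at least $\ell+1$ frozen indices.

By (5.1), no subsequence of $\operatorname{osc}_{J_i'}x$ tends to zero. After finitely many terms are discarded, $(J_i')$ is therefore moving. This contradicts the choice of $\ell$. $\square$

We also need a standard property of the projected gradient method.

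**Lemma 5.3.** *Let $Q\subset H$ be bounded, closed and convex, let $f=\nabla\varphi$ be uniformly continuous on $Q$, and let $z_0\in Q$. Then there are $p_n\in Q$ and $\zeta_n\in N_Q(p_n)$ such that*
$$p_{n+1}-p_n\to0,\qquad f(p_n)+\zeta_n\to0,\qquad\limsup\varphi(p_n)\le\varphi(z_0).$$

*Proof.* The mapping $f$ is bounded on $Q$, so $\varphi$ is Lipschitz and bounded there. Given $z_n$, put $p_n=P_Q(z_n-f(z_n))$ and $d_n=p_n-z_n$, and let $z_{n+1}$ minimize $\varphi$ on the segment $[z_n,p_n]$. We have $\langle f(z_n),d_n\rangle\le-\|d_n\|^2$.

Given $\delta>0$, choose $s\in(0,1]$ such that $f$ varies by at most $\delta/2$ between points of $Q$ at distance at most $s\operatorname{diam}Q$. Whenever $\|d_n\|\ge\delta$, we obtain
$$\varphi(z_{n+1})\le\varphi(z_n+sd_n)\le\varphi(z_n)-s\delta^2/2.$$
Since $\varphi(z_n)$ is nonincreasing and bounded, $d_n\to0$. The assertions follow with $\zeta_n=-f(z_n)-d_n$. $\square$

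Following [9, Definition 5.16], $T$ is *monotonically decreasing on rays* of a cone $K$ if $s\mapsto\langle T(sz),z\rangle$ is nonincreasing on $(0,\infty)$ for every $z\in K$. A mapping $f$ is *weakly sequentially continuous* if $z_n\rightharpoonup z$ implies $f(z_n)\rightharpoonup f(z)$.

**Theorem 5.4.** *Let $0<\varepsilon<1$ and let $f=\nabla\varphi\colon H\to H$ be weakly sequentially continuous. Suppose that one of the following conditions holds:*

(i) *$\varphi$ is a continuous polynomial;*

(ii) *$f$ is uniformly continuous on bounded sets and $T$ is monotonically decreasing on rays of $K_\varepsilon$.*

*If $\mathrm{VI}(K_\varepsilon,f)$ has no solution, then for every $r>0$ there is an exceptional element $p$ with $(m_1/m_2)r\le\|p\|\le r$. In particular, the alternative holds on $K_\varepsilon$ for every symmetric affine field.*

*Proof.* Write $K=K_\varepsilon$ and $C=C_\varepsilon$. Under either condition, $f$ is bounded and uniformly continuous on bounded sets.

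*Step 1. Approximate solutions.* Since $0$ is not a solution, there is $z_0\in Q=K\cap B_r$ with $\varphi(z_0)<\varphi(0)$. Apply Lemma 5.3 and discard finitely many terms, so that
$$\varphi(p_n)\le\varphi(0)-\delta\tag{5.2}$$
for some $\delta>0$. Write $p_n=t_nu(x^n)$ with $x^n\in C$. The numbers $t_n$ are bounded, and by (5.2) they are bounded away from zero. Hence $t_{n+1}-t_n\to0$ and $x^{n+1}-x^n\to0$.

Since $K$ meets the interior of $B_r$, the sum rule for normal cones gives
$$\zeta_n=\eta_n+\lambda_np_n,\qquad\eta_n\in N_K(p_n),\quad\lambda_n\ge0,$$
with $\lambda_n=0$ when $\|p_n\|<r$. As $\langle\eta_n,p_n\rangle=0$, we have
$$\lambda_n=-\frac{\langle f(p_n),p_n\rangle}{\|p_n\|^2}+o(1),\qquad\eta_n=-f(p_n)-\lambda_np_n+o(1).\tag{5.3}$$
Thus the vectors $v^n=(\langle\eta_n,b_j\rangle)_{j\ge1}$ are bounded in $\ell_2$. The point $x^n$ maximizes $\langle v^n,\cdot\rangle$ on $C$, and the maximum is
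$$\nu_n=\langle v^n,x^n\rangle=-\langle\eta_n,b_0\rangle\ge0.$$

We shall find a subsequence along which $t_n\to t$, $\lambda_n\to\lambda$ and $x^n\rightharpoonup x\in C$, and for which $p=tu(x)$ satisfies
$$\eta:=-f(p)-\lambda p\in N_K(p).\tag{5.4}$$
This will prove the theorem. Indeed, $\lambda>0$ because there is no solution, so $p$ is exceptional by (2.1). Also $\|p_n\|=r$ eventually along the subsequence. Hence $t\ge r/m_2$ and $(m_1/m_2)r\le\|p\|\le r$.

*Step 2. The case $\liminf\nu_n=0$.* Take a subsequence with $\nu_n\to0$, $t_n\to t$, $\lambda_n\to\lambda$ and $x^n\rightharpoonup x$. By (5.3) and the weak sequential continuity of $f$, we have $\eta_n\rightharpoonup\eta$. Thus $\langle\eta,y\rangle\le0$ for all $y\in K$, and $\langle\eta,b_0\rangle=0$.

Replacing a coordinate by zero keeps a point in $C$. Therefore $v^n_jx^n_j\ge0$ for every $j$, and in the limit $\langle\eta,b_j\rangle x_j\ge0$. Summing, we obtain $\langle\eta,p\rangle\ge0$, which proves (5.4).

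*Step 3. Multipliers in the remaining case.* We may now suppose that $\inf\nu_n>0$. Regard $x^n$ as a maximizer of $\langle v^n,\cdot\rangle$ over the cone $X$ of nonnegative summable sequences, subject to the convex constraint $g\le c$. Since $g(0)<c$, the Lagrange multiplier theorem gives $\kappa_n\ge0$ such that $x^n$ maximizes $\langle v^n,\cdot\rangle-\kappa_ng$ on $X$ and $\kappa_n(g(x^n)-c)=0$.

Comparison with $2x^n$ shows that $\kappa_n\ne0$. Put $w^n=v^n/\kappa_n$. Varying one coordinate at a time, we obtain
$$g(x^n)=c,\qquad w^n_j\in\partial M(x^n_j).$$
By (I), the number $\nu_n/\kappa_n=\sum_jw^n_jx^n_j$ lies in $[c/2,2c]$. So $\kappa_n$ is bounded and bounded away from zero. Consequently $(w^n)$ is bounded, and by (I) the supports of the $x^n$ have bounded cardinality.

It remains to verify (5.1). Once this is done, Lemma 5.2 shows that $x^n$ converges in norm. Along a subsequence, $t_n$, $\lambda_n$, $p_n$ and $\eta_n$ then converge as well, and (5.4) follows. So let $(J_i)$ be a sequence of windows with $\operatorname{osc}_{J_i}x\to0$.

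*Step 4. We have $\operatorname{osc}_{J_i}t\to0$.* Otherwise, after passing to a subsequence, there are $0<s_1<s_2$ with
$$\min_{n\in J_i}t_n\le s_1<s_2\le\max_{n\in J_i}t_n=t_{n_i},\qquad n_i\in J_i.$$
Put $y_i=u(x^{n_i})$ and $\psi_i(s)=\langle f(sy_i),y_i\rangle$.

Fix $s\in(s_1,s_2)$. The steps of $(t_n)$ tend to zero, so there are $n_i'\in J_i$ with $t_{n_i'}\to s$. Then $p_{n_i'}-sy_i\to0$, while $\|sy_i\|\le sr/s_2<r$. Hence $\lambda_{n_i'}=0$ for large $i$, and (5.3) gives $\psi_i(s)\to0$.

Under (i), the $\psi_i$ are polynomials of bounded degree tending to zero pointwise on an interval. They therefore tend to zero uniformly on bounded intervals, and
$$\varphi(p_{n_i})-\varphi(0)=\int_0^{t_{n_i}}\psi_i(s)\,ds\to0.$$
This contradicts (5.2). Under (ii), we have $\psi_i(s')-\psi_i(s)\ge m_1^2(s'-s)$ for $s_1<s<s'<s_2$, which is again a contradiction.

*Step 5. We have $\operatorname{osc}_{J_i}w\to0$.* By Step 4, $\operatorname{osc}_{J_i}p\to0$. By (5.3) and uniform continuity, $\operatorname{osc}_{J_i}v\to0$. So it suffices to show that $\operatorname{osc}_{J_i}\kappa\to0$.

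Suppose instead that, along a subsequence, $|\kappa_{n_i}-\kappa_{n_i'}|$ is bounded away from zero for some $n_i,n_i'\in J_i$. Passing to a further subsequence, we may assume that $x^{n_i}$ has a fixed number $L$ of nonzero coordinates and that their values, listed in order, converge to $\xi_1,\dots,\xi_L\ge0$. Then $\sum_lM(\xi_l)=c$. By the choice of $c$, one of these limits, say $\xi$, is irrational.

Let $j_i$ be the corresponding index. Both $x^{n_i}_{j_i}$ and $x^{n_i'}_{j_i}$ tend to $\xi$. By (IV), both $w^{n_i}_{j_i}$ and $w^{n_i'}_{j_i}$ tend to $M'(\xi)\ge1$. Therefore
$$\kappa_{n_i}-\kappa_{n_i'}=\frac{v^{n_i}_{j_i}}{w^{n_i}_{j_i}}-\frac{v^{n_i'}_{j_i}}{w^{n_i'}_{j_i}}\to0.$$
This contradiction proves (5.1), and hence the first assertion.

Finally, a symmetric affine field is weakly sequentially continuous and satisfies (i). $\square$

As in [9], the alternative gives existence theorems. Recall that $f$ satisfies *condition $(\theta)$* on a cone $K$ if every $z\in K$ of sufficiently large norm admits $y\in K$ with $\|y\|<\|z\|$ and $\langle f(z),z-y\rangle\ge0$.

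**Corollary 5.5.** *Let $f$ be as in Theorem 5.4. In case* (i)*, suppose also that $f$ satisfies condition $(\theta)$ on $K_\varepsilon$. Then $\mathrm{VI}(K_\varepsilon,f)$ has a solution.*

*Proof.* Let $z$ satisfy (2.1) with $\lambda>0$. For $y\in K_\varepsilon$ with $\|y\|<\|z\|$, we have
$$\langle f(z),z-y\rangle\le-\lambda\langle z,z-y\rangle<0.$$
So condition $(\theta)$ bounds $\|z\|$. In case (ii), we have $\|z\|^2\le\langle T(z),z\rangle\le\langle T(0),z\rangle$, which also bounds $\|z\|$. Thus $f$ has no EFE. $\square$

Both results fail on the limiting cone $K_0$. In particular, thinness is not sufficient for the alternative.

**Proposition 5.6.** *For every $k>1$ there is a symmetric affine field $f$, with $T$ $k$-Lipschitz, which satisfies condition $(\theta)$ on $K_0$ and has neither a solution nor an EFE on $K_0$.*

*Proof.* Write the orthogonal projection of $z$ onto the closed span of the $b_j$ as $tb_0+\sum_{j\ge1}y_jb_j$. Within this span, $K_0$ is given by $y_j\ge0$ and $\sum y_j\le t$. Define a bounded symmetric matrix by
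$$W_{ij}=1-2^{-i-1}-2^{-j-1}\quad\text{if }|i-j|\le1,\qquad W_{ij}=0\quad\text{otherwise}\qquad(i,j\ge1).$$
Its nonzero entries lie in $[1/2,1]$. Put
$$\varphi(z)=\tfrac72(t-1)^2-\tfrac12\langle Wy,y\rangle-\sum_{j\ge1}2^{-j-1}y_j.$$
Let $f=\beta\nabla\varphi$, with $\beta>0$ so small that $T$ is $k$-Lipschitz. On $K_0$ we have $\langle\nabla\varphi(z),z\rangle\ge6t^2-\frac{29}4t$. So $f$ satisfies condition $(\theta)$, by comparison with the origin, and it has no EFE.

Suppose that $z$ is a solution. Put $\nu=7(t-1)$ and $v_j=(Wy)_j+2^{-j-1}$. Then
$$v_j\le\nu\quad\text{for all }j,\qquad\sum_jv_jy_j=\nu t.$$
Since $\nu\ge v_1>0$, it follows that $t>1$, that $\sum y_j=t$, and that $v_j=\nu$ on the support of $y$. This support is finite because $v_j\to0$. Moreover, $7(t-1)=\nu\le t+\frac14$, so $t<\frac54$. A direct computation gives
$$v_{j+1}-v_j=2^{-j-2}(y_j+y_{j+1}-1)+W_{j+1,j+2}\,y_{j+2}-W_{j-1,j}\,y_{j-1},\tag{5.5}$$
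where the last term is absent for $j=1$.

Let $m$ and $n$ be the first and last indices of the support. If $n\ge m+3$, then $v_n\ge v_{n-1}$ and (5.5) give $y_{n-1}+y_n\ge1$. Hence $v_n\ge\frac12$, whereas $v_m\le t-1+\frac14<\frac12$. This is impossible. If $n\le m+2$, then (5.5) gives
$$v_{m+1}-v_m\ge2^{-m-2}(t-1)>0,$$
which contradicts $v_m=\nu\ge v_{m+1}$. $\square$

**Theorem 5.7.** *Let $K\subset H$ be a closed convex cone which is not locally compact. Then $K$ contains closed convex cones $K_\varepsilon\subset K_0$, neither of them locally compact, such that:*

(a) *on $K_\varepsilon$ the alternative holds for all weakly sequentially continuous gradients of continuous polynomials;*

(b) *on $K_0$ it fails, for every $k>1$, for some symmetric affine $k$-set field.*

*Proof.* Take $a$ and $u_n$ from Lemma 2.2. If $a=0$, replace it by any nonzero element of $K$; we still have $a+u_n\in K$. By (2.2) applied to $u_n/d$, after passing to a subsequence the vectors $b_0=a$ and $b_j=u_j$ form a Riesz sequence. By convexity and closedness, $u(C_0)\subset K$. Hence $K_\varepsilon\subset K_0\subset K$, and we apply Theorem 5.4 and Proposition 5.6. $\square$

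**Comments.** For the class of all $k$-set fields, the hypothesis $k<1$ in [9, Theorem 4.2] is superfluous on locally compact sets and cannot be weakened to $k\le1$ on any other unbounded closed convex set. For the class of all symmetric affine fields, local compactness is sufficient for the alternative and thinness is necessary. Theorem 5.7 shows that neither condition is a characterization, even among cones. We do not have an exact description of the sets on which the alternative holds for this class. We also do not know whether a cone which is not locally compact can satisfy the alternative for all continuous affine fields, without symmetry.

## References

[1] M. Bianchi, N. Hadjisavvas and S. Schaible, *Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities*, J. Optim. Theory Appl. **122** (2004), 1–17.

[2] G. Darbo, *Punti uniti in trasformazioni a codominio non compatto*, Rend. Sem. Mat. Univ. Padova **24** (1955), 84–92.

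[3] V. V. Dong and N. N. Tam, *On the solution existence of nonconvex quadratic programming problems in Hilbert spaces*, arXiv:1604.04841.

[4] E. Ernst and M. Théra, *A converse to the Lions–Stampacchia theorem*, ESAIM Control Optim. Calc. Var. **15** (2009), 810–817.

[5] M. Frasca and A. Villani, *A property of infinite-dimensional Hilbert spaces*, J. Math. Anal. Appl. **139** (1989), 352–361.

[6] K. Goebel, *On the minimal displacement of points under Lipschitzian mappings*, Pacific J. Math. **45** (1973), 151–163.

[7] M. S. Gowda and T. I. Seidman, *Generalized linear complementarity problems*, Math. Programming **46** (1990), 329–340.

[8] G. Isac, V. A. Bulavski and V. V. Kalashnikov, *Exceptional families, topological degree and complementarity problems*, J. Global Optim. **10** (1997), 207–225.

[9] G. Isac and M. G. Cojocaru, *Functions without exceptional family of elements and the solvability of variational inequalities on unbounded sets*, Topol. Methods Nonlinear Anal. **20** (2002), 375–391.

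[10] G. Isac and S. Z. Németh, *REFE-acceptable mappings: necessary and sufficient condition for the nonexistence of a regular exceptional family of elements*, J. Optim. Theory Appl. **137** (2008), 507–520.

[11] G. Isac and Y. B. Zhao, *Exceptional family of elements and the solvability of variational inequalities for unbounded sets in infinite dimensional Hilbert spaces*, J. Math. Anal. Appl. **246** (2000), 544–556.

[12] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo **19** (1943), 269–271.

[13] V. L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc. **78** (1955), 30–45.

[14] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[15] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, New York, 1966.

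[16] B. Simon and T. Wolff, *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians*, Comm. Pure Appl. Math. **39** (1986), 75–90.

[17] T. E. Smith, *A solution condition for complementarity problems: with an application to spatial price equilibrium*, Appl. Math. Comput. **15** (1984), 61–69.

[18] M. Väth, *On the minimal displacement problem of γ-Lipschitz maps and γ-Lipschitz retractions onto the sphere*, Z. Anal. Anwend. **21** (2002), 901–914.
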